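# MINIMAX OPTIMAL BOOTSTRAP FOR LOW RANK MATRIX ESTIMATION IN GROWING DIMENSION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Choudhury, Das and Chatterjee showed that a thresholded Perturbation Bootstrap is consistent for the nuclear norm penalized estimator when the numbers $p$ of predictors and $T$ of responses are fixed and the penalty is $O(\sqrt n)$. We prove finite sample Wasserstein bounds that allow growing dimension and rank, any penalty, and heteroscedastic errors, together with matching minimax lower bounds. When the nonzero singular values are bounded away from zero, the optimal error is of order $pT/\sqrt n$ for small penalties. Once the penalty exceeds the noise level, $pT$ is replaced by $r(p+T)$, where $r$ is the rank, and a second unavoidable term proportional to the penalty appears. In fixed dimension, the thresholded Bootstrap is strongly consistent for all penalties $o(n^{3/4})$, and in general no further. A change of centre extends consistency to all penalties $o(n)$.

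*Key words and phrases.* Low rank matrix, Minimax rate, Nuclear norm, Perturbation Bootstrap, Wasserstein distance.

## 1. INTRODUCTION

Suppose that $T$ responses are recorded on each of $n$ units and that

$$Y=XA+E. \tag{1.1}$$

The $n\times p$ design $X$ is non-random, the rows of $E$ are independent, and $A$ has unknown rank $r$. The nuclear norm penalized (NNP) estimator at a non-random penalty $\lambda\ge0$ is

$$\tilde A(\lambda)=\arg\min_B\big\{\|Y-XB\|_F^2+\lambda\|B\|_*\big\}. \tag{1.2}$$

We ask how accurately the law $F_n$ of $\sqrt n(\tilde A(\lambda)-A)$ can be estimated from the data.

For fixed $p$ and $T$, Bach (2008) studied the limit behaviour and the rank of (1.2). The closest work to ours is Choudhury, Das and Chatterjee (2026), hereafter CDC. Following an idea of Chatterjee and Lahiri (2011) for the Lasso, they centre a Perturbation Bootstrap (PB) at a thresholded NNP estimator. Their Theorem 4.1 gives almost sure consistency, without a rate, for fixed $p,T$, i.i.d. error entries and convergent $\lambda/\sqrt n$. (One version of their paper also assumes simple singular values; the arXiv version does not.) This leaves out the setting in which the penalty is most useful, namely large $p,T$ and $\lambda$ of order $\sqrt{n(p+T)}$ (cf. Bunea et al. (2011)).

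In growing dimension, the Bootstrap was analysed for least squares by Bickel and Freedman (1983) and Mammen (1993), for the group Lasso by Zhou and Min (2017), and for generalized linear models and their Lasso versions by Choudhury and Das (2026). Inference on large low rank matrices has mostly relied on debiasing (cf. Xia (2019); Xia and Yuan (2021)), which does not estimate $F_n$. Pötscher and Leeb (2009) showed that the law of a thresholding estimator cannot be estimated uniformly near a zero coefficient. Our lower bounds differ in that they hold with all nonzero singular values far from zero.

Let $\beta\le1$ be a lower bound for these singular values. For $\lambda\gtrsim\sqrt{n(p+T+\log n)}$, we show that the minimax error in estimating $F_n$ is of order

$$\min\Big\{1,\ \frac{r(p+T)}{\sqrt n}+\frac{\lambda\sqrt{r(p+T)}}{n\beta}\Big\}.$$

For $\lambda\le\sqrt{n(p+T)}/50$ and fixed $\beta$, it is of order $\min\{1,pT/\sqrt n\}$. The PB attains both rates without knowledge of $r$ or $\beta$ (Theorems 4.1 and 4.2, Corollary 4.1). In particular, for fixed $\beta$ and a penalty at the lower end of the first range, the procedure of CDC is valid whenever $r(p+T)=o(\sqrt n)$, and no procedure is uniformly valid beyond that. With bounded rank, $A$ may thus have any number $o(n)$ of entries if $p\asymp T$. Theorem 4.3 treats fixed dimension, contains the theorem of CDC, and finds the penalty at which their procedure breaks down.

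The main difficulty is that matrices of rank $r$ form a curved set. Recovering the rank therefore does not recover the local form of the penalty, as recovering the signs does for the Lasso. We handle this by a dimension-free stability inequality (Proposition 4.1).

Section 2 lists the assumptions. Section 3 approximates $F_n$, and Section 4 contains the Bootstrap results. All proofs are in the appendices.

## 2. Notations and Regularity Conditions

We write $\|\cdot\|$ for the Euclidean or operator norm, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. The rows of $X$ and $E$ are $x_i^\top$ and $e_i^\top$. Put

$$d=p+T,\quad m=\min(p,T),\quad \ell=d+\log n,\quad \tau=\frac{\lambda}{2\sqrt n},\quad C=\frac{X^\top X}{n}.$$

The multipliers $g_1,\dots,g_n$ are i.i.d., independent of the data, with mean 0 and variance 1. In the notation of CDC, $g_i=G_i^*/\mu_{G^*}-1$. Let

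$$W=n^{-1/2}\sum_i x_ie_i^\top,\qquad W^\circ=n^{-1/2}\sum_i g_ix_ie_i^\top,$$

and let $Z$ be a centred Gaussian matrix with the covariance of $W$. Expectation and law given the data are denoted by $\mathbf E_*$ and $\mathcal L_*$.

The quadratic Wasserstein distance for $\|\cdot\|_F$ is $\mathcal W_2$. The bounded Lipschitz distance $\mathrm{BL}$ is the supremum of differences of expectations over 1-Lipschitz functions bounded by 1. Thus $\mathrm{BL}\le\min(2,\mathcal W_2)$. A random matrix inside either distance stands for its law.

For a matrix $N$ of rank $r$, let $P_N,Q_N$ project onto its column and row spaces. Put

$$\mathcal P_N^\perp H=(I-P_N)H(I-Q_N),\qquad \mathcal P_NH=H-\mathcal P_N^\perp H.$$

The range $\mathcal T_N$ of $\mathcal P_N$ has dimension $r(d-r)$.

Fix $\kappa\ge1$. Positive constants $c,K,K_0,K_1$ depend only on $\kappa$, and $c,K$ may change between occurrences. Below, $u$ and $v$ range over unit vectors.

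- (R.1) The $e_i$ are independent and centred, $\mathbf E\langle e_i,v\rangle^2\ge\kappa^{-1}$, and $\mathbf E\langle e_i,v\rangle^4\le\kappa$.
- (R.2) $\kappa^{-1}I\preceq C\preceq\kappa I$ and $n^{-1}\sum_i\langle x_i,u\rangle^4\le\kappa$.
- (R.3) $A$ has rank $r\ge1$ and $\sigma_r(A)\ge\beta$, where $0<\beta\le1$.
- (R.4) $\mathbf E\exp(t\langle e_i,v\rangle)\le\exp(\kappa t^2/2)$ for all real $t$.

Each row of $E$ may have its own unknown covariance. The singular values of $A$ may be repeated or arbitrarily large. We consider two regimes, each with an effective dimension $D_n$.

- **Regime I:** $pT\le\sqrt n$, $\mathbf Eg_1^4\le\kappa$, and $\lambda$ is arbitrary. Here $D_n=pT$.
- **Regime II:** (R.4) holds, $\mathbf Eg_1^8\le\kappa$, and $\lambda\ge K_0\sqrt{n\ell}$. Here $D_n=rd$.

The constant is $K_0=2\kappa^2K_1$, with $K_1$ from Lemma A.3.

## 3. Main Results on the Distribution of $\tilde A(\lambda)$

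For $p\times T$ matrices $M$ and $w$, define

$$\Psi_M(w)=\arg\min_U\Big\{\tfrac12\langle U,CU\rangle-\langle U,w\rangle+\tau\|M+U\|_*\Big\}. \tag{3.1}$$

Rescaling (1.2) gives $\sqrt n(\tilde A(\lambda)-A)=\Psi_M(W)$ with $M=\sqrt nA$. In Propositions 3.1 and 4.1 and in Appendix B, $M$ is a general matrix and only the eigenvalue bounds of (R.2) are assumed. Elsewhere $M=\sqrt nA$.

Let $\Lambda_Mw$ be the unique element of $\mathcal T_M$ with $\mathcal P_M(C\Lambda_Mw-w)=0$. It is linear in $w$, and $\|\Lambda_Mw\|_F\le\kappa\|\mathcal P_Mw\|_F$. When the penalty dominates the noise, $\Psi_M$ is nearly affine.

**Proposition 3.1.** *If $M$ has rank $r\ge1$ and $\|w\|\le\tau/\kappa^2$, then*

$$\|\Psi_M(w)-\Psi_M(0)-\Lambda_Mw\|_F\le K\sqrt r\,\tau\|w\|/\sigma_r(M).$$

**Theorem 3.1.** *Assume (R.1)–(R.3).*

*(a) In Regime I, $\mathcal W_2(F_n,\Psi_M(Z))\le KpT/\sqrt n$.*

*(b) In Regime II,*

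$$\mathcal W_2\big(F_n,\Psi_M(0)+\Lambda_MZ\big)\le K\Big(\frac{rd}{\sqrt n}+\frac{\lambda\sqrt{rd}}{n\beta}\Big).$$

The proofs are in Appendix B and Section C.1. The approximation in (b) is Gaussian, but its mean is large and depends on the unknown singular vectors. The Bootstrap has to reproduce this mean as well as the covariance.

## 4. Bootstrap Approximation

Choose a pilot penalty $\lambda_1\in[0,\lambda]$ and a threshold $a\ge0$. Obtain $\check A$ from $\tilde A(\lambda_1)$ by setting to zero all singular values not exceeding $a$. Let $\check A^*$ be the estimator (1.2), at penalty $\lambda$, computed from

$$Y^*=X\check A+\operatorname{diag}(g_1,\dots,g_n)(Y-X\check A).$$

Put $\hat F_n=\mathcal L_*(\sqrt n(\check A^*-\check A))$. The procedure of CDC is the case $\lambda_1=\lambda$. The choice $\lambda_1=0$ centres at thresholded least squares.

The next inequality controls the effect of replacing $A$ by $\check A$.

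**Proposition 4.1.** *If $\operatorname{rank}M=r\ge1$ and $\operatorname{rank}M'\le r$, then for all $w$ and all $\tau\ge0$,*

$$\|\Psi_M(w)-\Psi_{M'}(w)\|_F\le K\,\frac{\tau+\|w\|+\|M-M'\|}{\sigma_r(M)}\,\|M-M'\|_F.$$

It is proved in Appendix B, and it leads to our main upper bound.

**Theorem 4.1.** *Assume (R.1)–(R.3), $a\le\beta/2$ and $a+\lambda_1/n\ge K_0\sqrt{\ell/n}$. In either regime,*

$$\mathbf E\,\mathcal W_2(\hat F_n,F_n)\le K\left\{\frac{D_n}{\sqrt n}+\frac{\sqrt r\,(\lambda+\sqrt{nd})(\lambda_1+\sqrt{nd})}{n^{3/2}\beta}\right\}. \tag{4.1}$$

See Section C.2 for the proof. In Regime II with $\lambda_1=\lambda$, the choice $a=0$ is allowed, so no thresholding is needed.

To assess (4.1), define

$$R_n=\sup_X\ \inf_{\bar F}\ \sup_{A,\,\mathcal L(E)}\ \mathbf E\,\mathrm{BL}(\bar F,F_n).$$

The suprema are taken subject to (R.1)–(R.4). The infimum is over all estimators $\bar F$, which may use $X,r,\beta$ and $\kappa$.

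**Theorem 4.2.** *Let $\kappa\ge24$, $n\ge8p^2$, $d\ge3$ and $1\le r\le m$.*

*(a) For every $\lambda$, $R_n\ge c\min\{1,rd/\sqrt n\}$.*

*(b) If $\lambda\le\sqrt{nd}/50$, then $R_n\ge c\min\{1,pT/\sqrt n\}$.*

*(c) If $\lambda\ge\sqrt{nd}/50$, then $R_n\ge c\min\{1,\lambda\sqrt{rd}/(n\beta)\}$. This bound holds for every design with $C=I$, even if the error entries are known to be i.i.d. $N(0,1)$.*

The proof is in Section C.3. Parts (a) and (b) use heteroscedastic Gaussian errors. Part (c) shows that, for bounded rank, the restriction $p+T=o(\sqrt n)$ persists under the error model of CDC.

**Corollary 4.1** (Minimax rates)**.** *Under the conditions of Theorem 4.2,*

$$R_n\asymp\begin{cases}\min\{1,\ pT/\sqrt n\}, & \lambda\le\sqrt{nd}/50,\ \ \beta\ge1/\kappa,\\[1mm] \min\{1,\ rd/\sqrt n+\lambda\sqrt{rd}/(n\beta)\}, & \lambda\ge K_0\sqrt{n\ell}.\end{cases}$$

*The PB with $a=K_0\sqrt{\ell/n}$ and $\lambda_1=0$ attains both rates. So does $\lambda_1=\lambda$ whenever $\lambda=O(\sqrt{nd})$.*

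We do not determine the rate between these two ranges of $\lambda$. When $d\ge\log n$, their endpoints differ by a constant factor.

**Corollary 4.2** (Confidence regions)**.** *Suppose Theorem 4.1 applies in Regime II, with $\kappa$ fixed and the right side of (4.1) tending to zero. For $\alpha\in(0,1)$, let $\hat c$ be the conditional $(1-\alpha)$ quantile of $\sqrt n\|\check A^*-\check A\|_F$. Then*

$$\mathbf P\big(\sqrt n\|\tilde A(\lambda)-A\|_F\le\hat c\big)\to1-\alpha.$$

Both corollaries are proved in Section C.4. In fixed dimension, fewer moments suffice.

**Theorem 4.3.** *Fix $p,T,A$, the multiplier law, and sequences $(x_i)$, $(e_i)$. Assume that the $e_i$ are independent and centred, and that*

$$\sup_i\mathbf E\|e_i\|^3<\infty,\qquad n^{-1}\sum_{i\le n}\|x_i\|^3=O(1),\qquad C\to C_\infty\succ0.$$

*Let $a\to0$, $\liminf\sqrt n\,a/\log n>0$ and $\lambda=o(n)$.*

*(a) If $\lambda\lambda_1=o(n^{3/2})$, then $\mathcal W_2(\hat F_n,F_n)\to0$ in probability. The convergence is almost sure if also $\lambda=O(n/\log n)$.*

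*(b) Let $\lambda_1=\lambda$ and $\liminf\lambda/n^{3/4}>0$. If the column space of $A$ is not invariant under $C_\infty$, then $\mathrm{BL}(\hat F_n,F_n)$ does not tend to zero in probability.*

The proof is in Section C.5. The failure in (b) occurs because shrinkage rotates the singular vectors of the centre. Taking $\lambda_1=0$ removes it.

**Remark 4.1.** By Lemma B.1(ii), using a different penalty $\lambda^*$ for $\check A^*$ moves $\hat F_n$ by at most $\kappa\sqrt m|\lambda^*-\lambda|/\sqrt n$ in $\mathcal W_2$. Hence Theorem 4.3(a), together with the known limit of $F_n$, contains Theorem 4.1 of CDC.

## APPENDIX A. REQUISITE LEMMAS

The first lemma is a variant of the central limit theorem of Bonis (2020) and follows his method. We need a form that is easy to average over the data.

**Lemma A.1.** *Let $S=\sum_i\xi_i$ be a sum of independent centred vectors in $\mathbf R^D$. Put $L_0=\|\operatorname{Cov}S-I\|_F$, $L_1=\sum_i\mathbf E\|\xi_i\|^4$ and $L_2=\sum_{i\ne j}\mathbf E\langle\xi_i,\xi_j\rangle^4$. Then*

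$$\mathcal W_2(S,N(0,I))\le K\big(L_0+L_1^{1/2}+D^{1/2}L_2^{1/4}\big).$$

*Proof.* Take an independent $\zeta\sim N(0,I)$. Put $S_h=(S+h\zeta)/\sqrt{1+h^2}$ and $J(h)=\|\mathbf E[S-\zeta/h\mid S_h]\|_{L^2}$. With $h^2=e^{2t}-1$, the laws of $S_h$ form the Ornstein–Uhlenbeck flow. Its $\mathcal W_2$ speed in $t$ is at most the square root of the Fisher information relative to $N(0,I)$ (Otto and Villani (2000), Lemma 2). This square root equals $J(h)/\sqrt{1+h^2}$ (Bonis (2020), Lemma 5). Also $\|S\|_{L^2}\le\sqrt D+L_0$, so $\|S-S_h\|_{L^2}\le2h\sqrt D+L_0$. Therefore, for every $h_0>0$,

$$\mathcal W_2(S,N(0,I))\le2h_0\sqrt D+L_0+\int_{h_0}^\infty\frac{hJ(h)}{(1+h^2)^{3/2}}\,dh. \tag{A.1}$$

Let $\xi_i'$ be independent copies, $\eta_i=\xi_i'-\xi_i$, $I_i=\mathbf 1\{\|\eta_i\|>h\}$ and $\bar\eta_i=(1-I_i)\eta_i$. The sums $L_1,L_2$ formed with the $\eta_i$ are at most $16L_1$ and $256L_2$. Define $\rho_i$ by

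$$\exp\big(\langle\bar\eta_i,\zeta\rangle/h-\|\bar\eta_i\|^2/(2h^2)\big)=1+\langle\bar\eta_i,\zeta\rangle/h+\rho_i.$$

Swapping $\xi_i$ and $\xi_i'$ shows that $\mathbf E[\bar\eta_i\{f(S+h\zeta)+f(S+\bar\eta_i+h\zeta)\}]=0$ for bounded $f$. By the Gaussian shift formula, $\bar\eta_i(2+\langle\bar\eta_i,\zeta\rangle/h+\rho_i)$ thus has conditional mean zero given $S_h$. So does $\xi_i'$. It follows that $\mathbf E[S-\zeta/h\mid S_h]$ is the conditional mean of

$$-\sum_iI_i\eta_i+\frac1h\Big(\frac12\sum_i\bar\eta_i\bar\eta_i^\top-I\Big)\zeta+\frac12\sum_i\bar\eta_i\rho_i. \tag{A.2}$$

The first term has independent symmetric summands, so its second moment is at most $16L_1/h^2$.

The matrix in the second term has total variance at most $4L_1$ and mean $\operatorname{Cov}S-I-\frac12\sum_i\mathbf EI_i\eta_i\eta_i^\top$. By Cauchy–Schwarz and $\sum_i\mathbf EI_i\le16L_1/h^4$,

$$\Big\|\sum_i\mathbf EI_i\eta_i\eta_i^\top\Big\|_F^2\le16L_1+\sum_{i\ne j}\mathbf EI_iI_j\langle\eta_i,\eta_j\rangle^2\le K\big(L_1+L_2^{1/2}L_1/h^4\big).$$

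For the third term, put $t_{ij}=\langle\bar\eta_i,\bar\eta_j\rangle/h^2\in[-1,1]$. Integrating over $\zeta$ gives

$$\mathbf E\Big\|\sum_i\bar\eta_i\rho_i\Big\|^2=h^2\sum_{i,j}\mathbf E\,t_{ij}(e^{t_{ij}}-1-t_{ij}).$$

A diagonal summand is at most $\mathbf Et_{ii}^2$. For $i\ne j$ the variable $t_{ij}$ is symmetric, so the summand equals $\mathbf Et_{ij}(\sinh t_{ij}-t_{ij})\le\mathbf Et_{ij}^4$. The display is thus at most $K(L_1/h^2+L_2/h^6)$.

Jensen's inequality applied to (A.2) now yields

$$J(h)\le K(L_0+L_1^{1/2})/h+K(L_2^{1/4}L_1^{1/2}+L_2^{1/2})/h^3.$$

Insert this in (A.1) and let $h_0\downarrow L_2^{1/4}$. ∎

**Lemma A.2.** *Assume (R.1), (R.2) and $\mathbf Eg_1^4\le\kappa$. For any non-random orthogonal projection $\mathcal P$ of rank $D$ on $\mathbf R^{p\times T}$,*

$$\mathcal W_2^2(\mathcal PW,\mathcal PZ)+\mathbf E\,\mathcal W_2^2(\mathcal L_*(\mathcal PW^\circ),\mathcal PZ)\le KD^2/n.$$

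*Proof.* Minkowski's inequality over the columns of $H$ gives

$$n^{-1}\sum_i\|H^\top x_i\|^4\le\kappa\|H\|_F^4. \tag{A.3}$$

On the range of $\mathcal P$, the covariance $\Gamma$ of $\mathcal PW$ has eigenvalues in $[\kappa^{-2},\kappa^2]$. So it suffices to treat $z_i=\Gamma^{-1/2}\mathcal P(x_ie_i^\top)$. By (R.1) and (A.3), $\sum_i\mathbf E\langle z_i,H\rangle^4\le Kn\|H\|_F^4$. Hence $\sum_i\mathbf E\|z_i\|_F^4\le KnD^2$. Conditioning on $z_j$ then gives $\sum_{i\ne j}\mathbf E\langle z_i,z_j\rangle^4\le Kn^2D^2$.

Apply Lemma A.1 to $z_i/\sqrt n$, for which $L_0=0$, $L_1\le KD^2/n$ and $L_2\le KD^2/n^2$. Then apply it conditionally to $g_iz_i/\sqrt n$. The conditional quantities satisfy $\mathbf E(L_0^*)^2\le L_1$, $\mathbf EL_1^*\le\kappa L_1$ and $\mathbf EL_2^*\le\kappa^2L_2$. ∎

**Lemma A.3.** *Assume (R.1) and (R.2). In either regime, and whatever the value of $\lambda$, $\mathbf E\|W\|^2+\mathbf E\|W^\circ\|^2\le Kd$. For a suitable $K_1$, the function $\psi(w)=\sqrt m\|w\|\mathbf 1\{\|w\|>K_1\sqrt\ell\}$ satisfies*

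$$\mathbf E\psi(W)\le KpT/\sqrt n\ \ \text{in Regime I},\qquad \mathbf E\psi(W)^2+\mathbf E\psi(W^\circ)^2\le Kd^2/n\ \ \text{in Regime II}.$$

*Proof.* Suppose $\mathbf E\exp(tu^\top\Xi v)\le e^{\nu t^2/2}$ for all $t$ and all unit $u,v$. A union bound over $1/4$-nets gives $\mathbf P(\|\Xi\|>2x)\le9^de^{-x^2/(2\nu)}$. By integration, for a large absolute constant $K'$,

$$\mathbf E\|\Xi\|^2\le K\nu d,\qquad \mathbf E\big[m\|\Xi\|^2\mathbf 1\{\|\Xi\|>K'\sqrt{\nu\ell}\}\big]\le K\nu/n. \tag{A.4}$$

This applies with $\nu=\kappa^2$ to $Z$, and in Regime II to $W$.

In Regime II it also applies to $W^\circ$ conditionally on the multipliers. By Cauchy–Schwarz and (R.2), one may take $\nu=\kappa^2\gamma^{1/2}$ with $\gamma=n^{-1}\sum_ig_i^4$. Since $\mathbf E\gamma\le\kappa$,

$$\mathbf E[\gamma^{1/2}\mathbf 1\{\gamma>2\kappa\}]\le4\operatorname{Var}\gamma\le4\kappa/n.$$

Use the second bound of (A.4) on $\{\gamma\le2\kappa\}$ and the first on its complement. This settles Regime II.

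In Regime I, the second moment bounds follow from Lemma A.2 with $D=pT\le\sqrt n$. That lemma also gives a coupling $W=Z+V$ with $\mathbf E\|V\|_F^2\le K(pT)^2/n$. With $x=K_1\sqrt\ell/2\ge\sqrt m$,

$$\psi(W)\le2\sqrt m\|Z\|\mathbf 1\{\|Z\|>x\}+2\sqrt m\|V\|^2/x.$$

Take expectations and use (A.4). ∎

**Lemma A.4.** *Let $\Phi:\mathbf R^D\to\mathbf R^D$ be 1-Lipschitz with $\|\Phi(z)-z\|\le\sqrt D/64$ for all $z$. Let $\mu_S$ be the image of $N(0,I+S)$ under $\Phi$. Every space $\mathcal S$ of symmetric matrices with $\dim\mathcal S\ge D^2/8$ has a subspace $\mathcal S_0$, with $\dim\mathcal S_0\ge D^2/16$, such that*

$$\mathrm{BL}(\mu_{S_1},\mu_{S_2})\ge c\|S_1-S_2\|_F-K\delta^2$$

*whenever $S_1,S_2\in\mathcal S_0$ and $\|S_1\|_F,\|S_2\|_F\le\delta\le1/2$.*

*Proof.* Let $\zeta\sim N(0,I)$ and $V=\Phi(\zeta)-\mathbf E\Phi(\zeta)$. Then $\|V-\zeta\|\le\sqrt D/32$, and $\mathbf EVV^\top\preceq I$ by the Gaussian Poincaré inequality. Hence

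$$\mathbf E\|VV^\top-\zeta\zeta^\top\|_F^2\le(D/1024)\,\mathbf E(\|V\|+\|\zeta\|)^2\le D^2/256.$$

This bounds the trace of the quadratic form $S\mapsto\mathbf E\langle S,VV^\top-\zeta\zeta^\top\rangle^2$ on $\mathcal S$. So at most $D^2/16$ of its eigenvalues exceed $1/16$. Let $\mathcal S_0$ be spanned by the other eigenvectors.

For $S_1\ne S_2$, put $S=(S_1-S_2)/\|S_1-S_2\|_F$ and $q(z)=z^\top Sz-\operatorname{tr}S$. Then $\|q(V)-q(\zeta)\|_{L^2}\le1/4$, $\mathbf Eq(\zeta)^2=2$ and $\mathbf Eq(\zeta)^4\le60$. Write $[\cdot]_R$ for clipping to $[-R,R]$. With $R=36$, set

$$f(z)=[q(z)]_R\,\min\{1,(2-\|Sz\|/R^2)_+\}.$$

This function is bounded by $R$ and is $5R^2$-Lipschitz. Since $\mathbf E\|SV\|^2\le1$,

$$\|f(V)-q(\zeta)\|_{L^2}\le R\,\mathbf P(\|SV\|>R^2)^{1/2}+\tfrac14+\sqrt{60}/R\le\tfrac12.$$

Therefore $\mathbf Ef(V)q(\zeta)\ge1$.

Let $\pi_j$ be the density of $N(0,I+S_j)$ relative to $N(0,I)$. Gaussian integration gives

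$$\big\|\pi_j(\zeta)-1-\tfrac12(\zeta^\top S_j\zeta-\operatorname{tr}S_j)\big\|_{L^2}^2=\det(I-S_j^2)^{-1/2}-1-\tfrac12\|S_j\|_F^2\le K\delta^4.$$

Thus $\mathbf E[f(V)(\pi_1-\pi_2)(\zeta)]\ge\frac12\|S_1-S_2\|_F-K\delta^2$. Divide by $5R^2$. ∎

## APPENDIX B. STABILITY OF THE SOLUTION MAP AND RELATED LEMMAS

Recall that $G\in\partial\|B\|_*$ exactly when $\|G\|\le1$ and $\langle G,B\rangle=\|B\|_*$. In that case $Gv=u$ and $G^\top u=v$ for each singular pair of $B$ with positive singular value. Subgradients are monotone: $\langle G-G',B-B'\rangle\ge0$. Finally, $\Delta=\Psi_M(w)$ is characterized by

$$C\Delta+\tau G=w,\qquad G\in\partial\|M+\Delta\|_*. \tag{B.1}$$

**Lemma B.1.**

*(i) $\|\Psi_M(w)\|\le\kappa(\tau+\|w\|)$.*

*(ii) In Frobenius norm, $\Psi_M(w)$ is $\kappa$-Lipschitz in $w$ and in $M$, and $\kappa\sqrt m$-Lipschitz in $\tau$.*

*(iii) If $\operatorname{rank}M\le r$, then $\sigma_{r+1}(M+\Psi_M(w))\le(\kappa\|w\|-\tau/\kappa)_+$.*

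*(iv) $\Psi_M(0)=\Psi_M(0)Q_M$.*

*Proof.* Part (i) is immediate from (B.1).

For (ii), let $\delta=\Psi_M(w)-\Psi_{M'}(w')$. Monotonicity gives $\langle w-w'-C\delta,\delta+M-M'\rangle\ge0$. Take $M=M'$, or take $w=w'$ and use Cauchy–Schwarz for $\langle\cdot,C\cdot\rangle$. The solution at $(\tau,w)$ is also the solution at $(\tau',w+(\tau'-\tau)G)$, which gives the last claim.

Part (iii) is close to a rank bound of Bunea et al. (2011). Suppose $B=M+\Psi_M(w)$ has rank above $r$, with compact SVD $U\Sigma V^\top$. By (B.1),

$$\Sigma+\tau U^\top C^{-1}U=U^\top(M+C^{-1}w)V.$$

The $(r+1)$-th singular value is at least $\sigma_{r+1}(B)+\tau/\kappa$ on the left and at most $\kappa\|w\|$ on the right.

For (iv), the criterion (3.1) with $w=0$ is invariant under $U\mapsto U(2Q_M-I)$, and its minimizer is unique. ∎

**Lemma B.2.** *If $G\in\partial\|B\|_*$ and $G'\in\partial\|B'\|_*$, then $\|(G-G')B^\top\|_F$ and $\|B^\top(G-G')\|_F$ are at most $3\|B-B'\|_F$.*

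*Proof.* With $|B|=(B^\top B)^{1/2}$ we have $G|B|=B$ and $G'|B'|=B'$. Hence

$$(G-G')|B|=B-B'+G'(|B'|-|B|).$$

The left side has the same Frobenius norm as $(G-G')B^\top$. Now use the inequality $\||B|-|B'|\|_F\le\sqrt2\|B-B'\|_F$ of Araki and Yamagami (1981). Transposition gives the other bound. ∎

**Lemma B.3.** *Let $N$ have rank $r\ge1$.*

*(i) $\|\mathcal P_NH\|_F\le(\|N^\top H\|_F+\|HN^\top\|_F)/\sigma_r(N)$.*

*(ii) If $L,L'$ have rank at most $r$ and $\|L-N\|,\|L'-N\|\le\eta\sigma_r(N)$ with $\eta\le1/2$, then $\|\mathcal P_N^\perp(L-L')\|_F\le6\eta\|L-L'\|_F$.*

*Proof.* Part (i) follows from $\|\mathcal P_NH\|_F\le\|P_NH\|_F+\|HQ_N\|_F$.

For (ii), write $L$ in blocks in the singular bases of $N$. Then $\|L_{11}^{-1}\|\le2/\sigma_r(N)$ and $\|L_{12}\|,\|L_{21}\|\le\eta\sigma_r(N)$. The rank constraint forces $L_{22}=L_{21}L_{11}^{-1}L_{12}$. The same holds for $L'$. Replacing the three factors one at a time bounds $\|L_{22}-L'_{22}\|_F$ by $(2\eta+4\eta^2+2\eta)\|L-L'\|_F$. ∎

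**Proof of Proposition 3.1.** Put $s=\sigma_r(M)$, $\Delta=\Psi_M(w)$, $B=M+\Delta$, $B'=M+\Psi_M(0)$ and $\delta=B-B'$. By Lemma B.1(iii), $B$ and $B'$ have rank at most $r$. Monotonicity gives $\langle\delta,C\delta\rangle\le\langle w,\delta\rangle\le\sqrt{2r}\|w\|\|\delta\|_F$. Also $\|\mathcal P_Mw\|_F\le\sqrt{2r}\|w\|$. Thus

$$\|\delta\|_F+\|\Lambda_Mw\|_F\le K\sqrt r\|w\|,$$

and we may assume $\tau\le cs$. Lemmas B.1(i) and B.3(ii) then give $\|\mathcal P_M^\perp\delta\|_F\le K\sqrt r\,\tau\|w\|/s$.

Let $G,G'$ be the subgradients in (B.1) at $B,B'$, and put $J=w-C\delta=\tau(G-G')$. We have $\|\Delta\|\le K\tau$ and $\|\Delta\|_F\le K\sqrt r\tau$. Since $M=B-\Delta$, Lemma B.2 yields

$$\|JM^\top\|_F\le3\tau\|\delta\|_F+\|w\|\|\Delta\|_F+\kappa\|\delta\|_F\|\Delta\|\le K\sqrt r\,\tau\|w\|.$$

The same bound holds for $M^\top J$, so $\|\mathcal P_MJ\|_F\le K\sqrt r\,\tau\|w\|/s$. Finally, $\Lambda_M(C\mathcal P_M\delta)=\mathcal P_M\delta$ implies

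$$\delta-\Lambda_Mw=\mathcal P_M^\perp\delta-\Lambda_M(C\mathcal P_M^\perp\delta+J),$$

and the result follows. ∎

**Proof of Proposition 4.1.** Put $s=\sigma_r(M)$, $h=\|M-M'\|_F$, $\eta=(\tau+\|w\|+\|M-M'\|)/s$ and $\delta=\Psi_M(w)-\Psi_{M'}(w)$. Since $\|\delta\|_F\le\kappa h$, we may assume $\eta\le c$.

Let $B=M+\Psi_M(w)$ and $B'=M'+\Psi_{M'}(w)$, with subgradients $G,G'$ as in (B.1). Then $\|B-B'\|_F\le Kh$ and $C\delta=-\tau(G-G')$. Split $B=N+R$ and $B'=N'+R'$, where $N,N'$ consist of the first $r$ terms of the SVDs. By Lemma B.1(i) and Weyl's inequality, $\sigma_r(N)\ge s/2$, and each of

$$R,\quad R',\quad M-N,\quad M'-N,\quad N'-N$$

has operator norm at most $K\eta s$. Write $\mathcal P=\mathcal P_N$.

*Step 1: tangential part.* Because $N=P_NB=BQ_N$, Lemmas B.2 and B.3(i) give

$$\|\mathcal P(C\delta)\|_F=\tau\|\mathcal P(G-G')\|_F\le K\eta h. \tag{B.2}$$

*Step 2: normal part.* Lemma B.3(ii) gives

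$$\|\mathcal P^\perp(M-M')\|_F\le K\eta h,\qquad \|\mathcal P^\perp(N-N')\|_F\le K\eta\|N-N'\|_F.$$

We have $N^\top R'=(N-N')^\top R'$ and $R'N^\top=R'(N-N')^\top$. So Lemma B.3(i) gives $\|\mathcal PR'\|_F\le K\eta\|N-N'\|_F$. Since $\mathcal PR=0$,

$$N-N'=\mathcal P(B-B')+\mathcal PR'+\mathcal P^\perp(N-N').$$

For small $\eta$ this implies $\|N-N'\|_F\le Kh$. Consequently

$$\|\mathcal P^\perp\delta-(R-R')\|_F=\|\mathcal P^\perp(N-N')-\mathcal P^\perp(M-M')+\mathcal PR'\|_F\le K\eta h. \tag{B.3}$$

*Step 3: monotonicity.* The nonzero terms in the SVD of $R$ are terms in the SVD of $B$, so $G\in\partial\|R\|_*$. Likewise $G'\in\partial\|R'\|_*$. Hence $\langle C\delta,R-R'\rangle\le0$. By (B.2) and (B.3),

$$\kappa^{-1}\|\delta\|_F^2\le\langle C\delta,\delta\rangle\le\langle\mathcal P(C\delta),\delta\rangle+\langle C\delta,\mathcal P^\perp\delta-(R-R')\rangle\le K\eta h\|\delta\|_F.\qquad∎$$

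## APPENDIX C. PROOF OF MAIN RESULTS

C.1. **Proof of Theorem 3.1.** Part (a) follows from Lemma B.1(ii) and Lemma A.2 with $D=pT$.

In Regime II, $\tau/\kappa^2\ge K_1\sqrt\ell$. By Proposition 3.1 and Lemma B.1(ii), for every $w$,

$$\|\Psi_M(w)-\Psi_M(0)-\Lambda_Mw\|_F\le K\sqrt r\,\tau\|w\|/(\sqrt n\beta)+2\kappa\psi(w).$$

Bound this in $L^2$ at $w=W$ by Lemma A.3. Then compare $\Lambda_MW$ with $\Lambda_MZ$ by Lemma A.2 with $\mathcal P=\mathcal P_M$, whose rank is at most $rd$. This proves (b).

Both lemmas also cover $W^\circ$. So the same bounds hold, in expectation, with $\mathcal L_*(\Psi_M(W^\circ))$ in place of $F_n$. In either regime, therefore,

$$\mathbf E\,\mathcal W_2\big(\mathcal L_*(\Psi_M(W^\circ)),F_n\big)\le K\Big(\frac{D_n}{\sqrt n}+\frac{\lambda\sqrt{rd}}{n\beta}\Big).\qquad∎ \tag{C.1}$$

C.2. **Proof of Theorem 4.1.** Put $\check M=\sqrt n\check A$ and $\tau_1=\lambda_1/(2\sqrt n)$. The Bootstrap pivot is $\Psi_{\check M}(W^*)$, where

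$$W^*=W^\circ-n^{-1}\sum_ig_ix_ix_i^\top(\check M-M).$$

By (C.1), it remains to bound the mean of $\epsilon=(\mathbf E_*\|\Psi_{\check M}(W^*)-\Psi_M(W^\circ)\|_F^2)^{1/2}$.

*Step 1: the centre.* Let $\Delta_1=\sqrt n(\tilde A(\lambda_1)-A)$. Every singular value of $M+\Delta_1$ removed by thresholding is at most $\|\Delta_1\|$. For an index above $r$, this is Weyl's inequality. If one of the first $r$ is removed, it is at most $\sigma_r(M)/2$, which forces $\|\Delta_1\|\ge\sigma_r(M)/2$. Hence

$$\|\check M-M\|\le2\|\Delta_1\|\le2\kappa(\tau_1+\|W\|).$$

By Lemma B.1(iii), $\operatorname{rank}\check M\le r$ on the event $\mathcal G=\{\kappa\|W\|\le\sqrt na+\tau_1/\kappa\}$.

*Step 2: the residuals.* By Cauchy–Schwarz and (A.3),

$$\mathbf E_*\|W^*-W^\circ\|_F^2=n^{-2}\sum_i\|x_i\|^2\|(\check M-M)^\top x_i\|^2\le\omega^2\|\check M-M\|_F^2, \tag{C.2}$$

where $\omega^2=\kappa p/n\le\kappa$.

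*Step 3: combining the bounds.* On $\mathcal G$ we have $\|\check M-M\|_F\le\sqrt{2r}\|\check M-M\|$. Proposition 4.1, Lemma B.1(ii) and $\tau_1\le\tau$ give

$$\epsilon\le K\sqrt r(\tau_1+\|W\|)\left\{\omega+\frac{\tau+\|W\|+(\mathbf E_*\|W^\circ\|^2)^{1/2}}{\sqrt n\beta}\right\}. \tag{C.3}$$

By Lemma A.3 and $\beta\le1$,

$$\mathbf E[\epsilon\mathbf 1_{\mathcal G}]\le K\sqrt r(\tau_1+\sqrt d)(\tau+\sqrt d)/(\sqrt n\beta).$$

Off $\mathcal G$ we have $\tau_1\le\kappa^2\|W\|$, and the condition on $a+\lambda_1/n$ gives $\|W\|>K_1\sqrt\ell$. Lemma B.1(ii) and (C.2) then give $\epsilon\le K\|\check M-M\|_F\le K\psi(W)$. By Lemma A.3, this contributes at most $KD_n/\sqrt n$. ∎

C.3. **Proof of Theorem 4.2.** We use the following consequence of Fano's inequality. Suppose there are at least $4^k$ models, $k\ge1$, each with Kullback–Leibler divergence at most $k/4$ from a common reference. If their laws $F_n$ are pairwise $\varepsilon$-separated in BL, then every estimator has maximal risk at least $\varepsilon/8$.

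Let $O_0$ be the $p\times T$ matrix with upper left block $I_r$ and zeros elsewhere.

*Step 1: a design.* We adapt the standard construction of four-wise independent signs (cf. Alon et al. (1986)). No four distinct elements of $\{(t,t^3):t\in\mathbf F_{2^j}\}\subset\mathbf F_2^{2j}$ sum to zero. Indeed, for $t\ne t'$, the values $t+t'$ and $t^3+t'^3$ determine $tt'$, and hence $\{t,t'\}$.

Fix $p'\le p$. Let $j',j\ge1$ be minimal with $2^{j'}\ge p'$ and $2^j\ge p$. Choose distinct $v_1,\dots,v_{p'}$ with the above property in $\mathbf F_2^{2j'}\subset\mathbf F_2^{2j}$. Choose a second such family $v_{p'+1},\dots,v_p$ in $\mathbf F_2^{2j}$. Append a coordinate 0 to the first family and 1 to the second.

For $y\in\mathbf F_2^{2j+1}$, put $\chi_b(y)=(-1)^{y\cdot v_b}$. Let $n'$ be the largest multiple of $2^{2j+1}$ not exceeding $n$. Since $2^{2j+1}\le8p^2\le n$, we have $n'\ge n/2$. Fill $n'$ rows of $X$ with the vectors $(n/n')^{1/2}(\chi_b(y))_{b\le p}$, each $y$ equally often, and set the other rows to zero.

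Then $C=I$. Within either family, the average of $(\sum_bu_b\chi_b)^4$ over $y$ is at most $3(\sum_bu_b^2)^2$. By Minkowski's inequality, $n^{-1}\sum_i\langle x_i,u\rangle^4\le24$ for unit $u$. So (R.2) holds.

*Step 2: a family of covariances.* Fix $T'\le T$ and put $D=p'T'$. For symmetric $T'\times T'$ matrices $H_{bb'}$, let

$$\Theta(y)=\sum_{b<b'\le p'}\chi_b(y)\chi_{b'}(y)H_{bb'}.$$

If $p'=1$, let $\Theta$ instead be any constant symmetric matrix. Give a row labelled $y$ the error law $N(0,I+\Theta(y))$, padding $\Theta$ with zeros. Give the zero rows $N(0,I)$ errors.

The upper left $p'\times T'$ block of $W$ is then $N(0,I+S)$. For $p'\ge2$, $S$ has zero diagonal blocks and off-diagonal blocks $H_{bb'}$. For $p'=1$, $S=\Theta$. These matrices $S$ form a space $\mathcal S$ of dimension at least $D^2/8$, and

$$\operatorname{ave}_y\|\Theta(y)\|_F^2\le\|S\|_F^2\le2\operatorname{ave}_y\|\Theta(y)\|_F^2.$$

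The function $\Theta$ depends only on the first $2j'$ coordinates of $y$. We regard it as a vector in $\mathbf R^{n_0T'^2}$, where $n_0=4^{j'}\le4p'^2$.

Given $\Phi$ as in Lemma A.4, take the subspace $\mathcal S_0$, of dimension $k\ge D^2/16$. Put $\delta=c\min\{1,D/\sqrt n\}$. Consider the $\Theta$ that correspond to $\mathcal S_0$ and have all entries at most $\delta/(2T')$ in absolute value. Every central section of a unit cube has volume at least 1 (Vaaler (1979)), so this set has $k$-volume at least $(\delta/T')^k$. A $k$-dimensional ball of radius $t$ has volume at most $(5t/\sqrt k)^k$. The set therefore contains $4^k$ points at mutual distance at least $\delta\sqrt k/(20T')$.

For these points, $\|\Theta(y)\|_F\le\delta/2$, $\|S\|_F\le\delta$ and $\|S-S'\|_F\ge\delta/160$. The models satisfy (R.1) and (R.4). For small $c$, their divergence from the model $\Theta=0$ is at most $n\delta^2/4\le k/4$, and Lemma A.4 separates the laws $\mu_S$ by a constant multiple of $\delta$.

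*Step 3: parts (a) and (b).* For (b), take $(p',T')=(p,T)$, any fixed $A$ satisfying (R.3), and $\Phi=\Psi_M$. As $C=I$, this map is 1-Lipschitz, and (B.1) gives $\|\Phi(w)-w\|_F\le\tau\sqrt m\le\sqrt{pT}/64$. Here $F_n=\mu_S$, so Fano's inequality applies.

For (a), take $\Phi$ to be the identity. Take $(p',T')=(r,T)$ if $T\ge p$, and $(p,r)$ otherwise, so that $D\ge rd/2$. Let $M=sO_0$ and write $\Psi_M(W)=W-\tau G$. Since $O_0\in\partial\|M\|_*$, Lemmas B.2 and B.3(i) give

$$\|\mathcal P_M(G-O_0)\|_F\le6(\|W\|_F+\tau\sqrt m)/s.$$

As $s\to\infty$, the chosen block of $\Psi_M(W)+\tau O_0$ thus converges in law to $\mu_S$. There are finitely many models, so for large $s$ their laws $F_n$ retain at least half of the separation. Apply Fano's inequality again.

*Step 4: the mean in part (c).* Now $C=I$, $W$ has i.i.d. $N(0,1)$ entries, and $\tau\ge\sqrt d/100$. The map $\Psi$ commutes with transposition, so assume $p\ge T$. Then $p\ge2$. Put

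$$s=\max\{\sqrt n\beta,\,16(\tau+\sqrt{2d})\}.$$

Consider $M=sO$, where $O$ has $r$ singular values equal to 1 and the rest zero. Write $\Delta=\Psi_M(W)=W-\tau G$.

When $O=O_0$, the law of $G$ is invariant under $G\mapsto\operatorname{diag}(U,U_1)\,G\operatorname{diag}(U,U_2)^\top$ for orthogonal $U,U_1,U_2$, with $U$ of order $r$. Hence $\mathbf EG=\theta O_0$ for a scalar $\theta\le1$. By orthogonal equivariance, $\mathbf EG=\theta O$ for every $O$, with the same $\theta$.

Let $N$ consist of the first $r$ terms of the SVD of $M+\Delta$. Then $\|N-M\|_*\le4r\|\Delta\|$ and $\langle G,N\rangle=\|N\|_*$. So $\langle G,M\rangle\ge rs-8r\|\Delta\|$. Since $\mathbf E\|\Delta\|\le\tau+\sqrt{2d}$, we obtain

$$\mathbf E\Psi_{sO}(W)=-\tau\theta O,\qquad 1/2\le\theta\le1. \tag{C.4}$$

*Step 5: part (c).* The skew-symmetric $p\times p$ matrices $\Omega$ whose lower right block of order $p-r$ vanishes form a space of dimension $k=r(2p-r-1)/2\ge rd/8$. Put $\delta=c\min\{\sqrt{rd}/s,1/\tau\}$, with $c$ so small that $\delta\le1/10$ and $\tau\delta\le1/2$. Choose $4^k$ points at mutual distance at least $\delta/4$ in the Frobenius ball of radius $\delta$, and let $O=e^\Omega O_0$.

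We have $\|\Omega O_0\|_F\ge\|\Omega\|_F/\sqrt2$ on this space, and the exponential series gives $\|e^\Omega-e^{\Omega'}-(\Omega-\Omega')\|_F\le(e^\delta-1)\|\Omega-\Omega'\|_F$. The exponential is also 1-Lipschitz on skew-symmetric matrices. Therefore

$$\tfrac12\|\Omega-\Omega'\|_F\le\|O-O'\|_F\le\|\Omega-\Omega'\|_F.$$

The divergence from the model $sO_0$ is at most $s^2\delta^2/2\le k/4$.

For two of these models, put $H=(O'-O)/\|O'-O\|_F$, $\xi=\langle H,\Psi_{sO}(W)\rangle$ and $\xi'=\langle H,\Psi_{sO'}(W)\rangle$. By (C.4), $\tau\delta/16\le\mathbf E\xi-\mathbf E\xi'\le1$. Both variances are at most 1 by the Poincaré inequality. Apply Proposition 4.1 along ever finer partitions of the path $se^{(1-t)\Omega+t\Omega'}O_0$. This gives $|\xi-\xi'|\le K(\tau+\|W\|)\delta$, so $\|\xi-\xi'\|_{L^2}\le K\tau\delta$.

Let $f(x)=[x-\mathbf E\xi']_R$. Clipping affects $\xi$ or $\xi'$ with probability at most $3/R^2$. By Cauchy–Schwarz,

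$$\mathbf Ef(\xi)-\mathbf Ef(\xi')\ge\tau\delta/16-K\tau\delta/R.$$

For a large constant $R$, the laws are thus separated in BL by a constant multiple of $\tau\delta$. By the choice of $s$, $\tau\delta\ge c\min\{1,\lambda\sqrt{rd}/(n\beta)\}$. Fano's inequality completes the proof. ∎

C.4. **Proofs of Corollaries 4.1 and 4.2.** For Corollary 4.1, combine Theorems 4.1 and 4.2, using for instance symmetric $\pm1$ multipliers. In the first case note that $\sqrt r\,d\le2pT$. If $a>\beta/2$, or if $pT>\sqrt n$ in the first case, the claimed rate is bounded below by a constant, and $\mathrm{BL}\le2$ suffices.

For Corollary 4.2, Lemma B.1(iv) shows that $V=\Psi_M(0)+\Lambda_MZ$ is Gaussian on $\mathcal T_M$. Its covariance there is at least $cI$. Split off an independent $N(0,cI)$ summand and condition on the rest. Then $\|V\|_F/\sqrt c$ is noncentral chi, hence a mixture of central chi variables. Their densities are bounded uniformly in the degrees of freedom, by Stirling's formula. So the distribution function $H_n$ of $\|V\|_F$ is $K$-Lipschitz.

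If a law is within $\varepsilon$ of $V$ in $\mathcal W_2$, the distribution function of its norm is within $\inf_{t>0}(Kt+\varepsilon^2/t^2)$ of $H_n$. By Theorems 3.1 and 4.1, this applies to $F_n$ and $\hat F_n$ with $\varepsilon=o_P(1)$. For any small $\eta>0$, $\hat c$ therefore lies between the $1-\alpha\mp\eta$ quantiles of $H_n$ with probability tending to one. The claim follows. ∎

C.5. **Proof of Theorem 4.3.** Constants may now depend on all the fixed quantities. Put $z_i=\operatorname{vec}(x_ie_i^\top)$. Since $\sum_{i\le n}\mathbf E\|z_i\|^3=O(n)$, summation by parts gives

$$\sum_i\frac{\mathbf E\|z_i\|^3}{i^{3/2}}<\infty,\qquad\sum_{i\ge2}\frac{\mathbf E\|z_i\|^2}{i\log^2i}<\infty.$$

Borel–Cantelli, Chung's strong law with exponent $3/2$, and Kolmogorov's convergence criterion with Kronecker's lemma give, almost surely,

$$\max_{i\le n}\|z_i\|=o(\sqrt n),\qquad \frac1n\sum_{i\le n}(z_iz_i^\top-\mathbf Ez_iz_i^\top)\to0,\qquad\|W\|=o(\log n).$$

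The covariance of $W$ is bounded. Along any subsequence on which it converges, Lindeberg's theorem shows that $W$ and $\mathcal L_*(W^\circ)$ tend to the same centred Gaussian law, with their second moments. Hence, almost surely, $\mathcal W_2(\mathcal L_*(W^\circ),W)\to0$ and $\mathbf E_*\|W^\circ\|^2=O(1)$.

*Part (a).* By Lemma B.1(ii), it suffices to show that the quantity $\epsilon$ of Section C.2 tends to zero. Almost surely, $\mathcal G$ holds eventually. If $A=0$, then eventually $\check M=0$ and $\epsilon=0$.

Otherwise, $\sum_i\|x_i\|^4\le(\sum_i\|x_i\|^3)^{4/3}$ shows that (C.2) and (C.3) hold with $\omega=O(n^{-1/3})$. As $\tau_1^2\le\tau\tau_1=o(\sqrt n)$, they give $\epsilon\le o(1)+K\tau\|W\|/\sqrt n$ almost surely. The last term is $o_P(1)$ when $\lambda=o(n)$. It tends to zero almost surely when $\lambda=O(n/\log n)$.

*Part (b).* Define the non-random matrices

$$b_0=\Psi_M(0),\quad M_1=M+b_0,\quad b_1=\Psi_{M_1}(0),\quad M_2=M_1+b_1.$$

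By Lemma B.1(i) and (iv), $M_j/\sqrt n\to A$, and for large $n$ each $M_j$ has the same row space as $A$. By (B.1), $b_{j-1}=-\tau C^{-1}G_j$ with $G_j\in\partial\|M_j\|_*$ and $G_j=G_jQ_A$. Thus $G_j$ is the polar factor of $M_j$. Since the rank is constant, $G_j$ converges to the polar factor $G_A$ of $A$, and $P_{M_1}\to P_A$.

The projector $I-P_{M_1}$ annihilates $M_1$ and $G_1$. So

$$(I-P_{M_1})b_1=(I-P_{M_1})M_2=(I-P_{M_1})(G_2-G_1)|M_2|.$$

Divided by $\tau$, the left side tends to $-(I-P_A)C_\infty^{-1}G_A$, which is nonzero by assumption. As $\|M_2\|=O(\sqrt n)$, we get $\|G_2-G_1\|_F\ge c\tau/\sqrt n$. Hence, for large $n$,

$$\gamma_n:=\|b_1-b_0\|_F\ge c\tau^2/\sqrt n,\qquad\liminf\gamma_n>0.$$

With probability tending to one, $\|W\|\le\tau/\kappa^2$, so $\tilde A(\lambda)$ has rank $r$ and is unchanged by thresholding. Therefore $\check M-M_1=O_P(1)$. By (C.2), $W^*-W^\circ=O_P(n^{-1/3}\tau)=o_P(\gamma_n)$. Propositions 3.1 and 4.1 now give, under the joint law of data and multipliers,

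$$\Psi_M(W)=b_0+\Lambda_MW+o_P(1),\qquad\Psi_{\check M}(W^*)=b_1+\Lambda_{M_1}W^\circ+o_P(\gamma_n).$$

Pass to a subsequence on which both linear terms converge to centred Gaussian laws. The function $f_n(U)=\tanh(\langle b_1-b_0,U-b_0\rangle/\gamma_n)$ is 1-Lipschitz and bounded by 1. By symmetry of the limits, $\int f_n\,dF_n\to0$, whereas $\liminf\mathbf E\int f_n\,d\hat F_n>0$. Thus $\mathbf E\,\mathrm{BL}(\hat F_n,F_n)\not\to0$. Since BL is bounded, this proves (b). ∎
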